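# An Open Set of Zero-Sum POSGs without an Asymptotic Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise often makes long-horizon planning well behaved. When both players of a zero-sum stochastic game see all actions and the same signals, a strictly positive kernel forces the value per stage to converge. We show that this fails, and fails robustly, in zero-sum partially observable stochastic games (zs-POSGs) with private information. For every $\varepsilon>0$, we construct a finite, time-homogeneous game with rewards in $[-1,2]$ whose joint kernel of states and observations is strictly positive. Its value per stage has lower limit at most $\varepsilon$ and upper limit at least $1-\varepsilon$. The same holds after every sufficiently small perturbation of the kernel, the rewards and the initial distribution. The asymptotic value therefore does not exist generically. The result concerns particular, very large state, action and observation spaces, in which one player has two actions and the other observes nothing. The proof builds a fault-tolerant protocol that forces the unobserving player to follow an unbounded clock or to reveal a secret.

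## 1 Introduction

The cost of planning under partial observability comes from the length of histories. Noise is the classical remedy. In partially observable Markov decision processes (POMDPs), a stable filter makes a finite window of observations nearly sufficient (Kara & Yüksel, 2022). A related principle holds for zero-sum games with public actions and signals. If the kernel is strictly positive, the value per stage converges, and its limit is independent of the initial belief and can be approximated (Chatterjee et al., 2026, Theorems 3.2 and 3.7). Without positivity, the limit may fail to exist (Ziliotto, 2016) or be impossible to approximate (Madani et al., 2003). With symmetric information, these pathologies are therefore confined to a null set of games. An arbitrarily small amount of noise removes them.

General zs-POSGs have private histories. Occupancy states give them a Bellman recursion (Wiggers et al., 2016; Delage et al., 2023), and solvers now reach long horizons. Escudie et al. (2026) combine conservative policy iteration with persistent uniform exploration and solve benchmarks up to horizon $100$. Their reported values grow almost linearly with the horizon. Truncation bounds are also available under discounting and forgetting assumptions (Sang & Maheshwari, 2026).

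These results leave a basic question open. Does a typical zs-POSG have a well-defined value per stage? If so, long-horizon difficulties would be artefacts of exact modelling, as they are with symmetric information. To our knowledge, no published counterexample survives arbitrary small perturbations of its kernel.

We answer the question negatively. On suitable finite spaces, with one player receiving no observations, there is a nonempty open set of games whose value per stage oscillates between about $0$ and about $1$. More generally, the equilibrium reward can be made to follow any polynomial-time computable binary sequence across growing time scales (Theorem 1). Occupancy states in these games never lose their influence. Approximating the long-run value remains undecidable even when the answer is promised to be stable under perturbation.

The game is a variant of Matching Pennies. Player 2 hides a coin and must run a clock that sets a side payment. If he runs it correctly, player 1 learns nothing about the coin. If he misreports the side payment, she recovers the current coin with high probability, however long ago he first deviated.

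The construction uses several earlier ideas. Hierarchical self-simulation against noise is due to Gács (1986, 2001), and we use the fixed-point form of Durand et al. (2012). Finite-state referees with competing provers appear in Feige & Shamir (1989), and checked stacks in Blum et al. (1994). Our basic test combines row–column equality testing (Ambainis, 1996; Babai & Kimmel, 1997) with conditional disclosure of secrets (Gertner et al., 2000). Randomising intermediate answers to control adaptive selection follows Dwork et al. (2015).

## 2 Preliminaries

We consider one time-homogeneous model at all horizons.

**Definition 1.** A zs-POSG $\mathcal M$ consists of a finite state space $\mathcal S$, finite action spaces $\mathcal A^1,\mathcal A^2$, finite public and private observation spaces $\mathcal Z^0,\mathcal Z^1,\mathcal Z^2$, a kernel
$$p:\mathcal S\times\mathcal A^1\times\mathcal A^2\to\Delta(\mathcal S\times\mathcal Z^0\times\mathcal Z^1\times\mathcal Z^2),$$
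a reward $r:\mathcal S\times\mathcal A^1\times\mathcal A^2\to\mathbb R$ paid by player 2 to player 1, and an initial distribution $\mu$.

Stages are numbered $1,2,\dots$. Each player recalls their own actions, their private observations and the public observations. Rewards are not observed. We write $r_t$ for the reward at stage $t$, and $v_T$ for the value of the game with payoff $\mathbb E\sum_{t\le T}r_t$. The *asymptotic value* is $\lim_T v_T/T$, when this limit exists.

Two games on the same spaces are *within $\zeta$* if their kernels and rewards differ entrywise by at most $\zeta$, and their initial distributions differ by at most $\zeta$ in $\ell_1$.

An *occupancy state* is the joint law of the state and both histories under a pair of policy prefixes. Its $T$-stage continuation value is the value of the next $T$ stages, when the state and histories are drawn from this law.

## 3 The Audited Pennies Game

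Fix $f:\mathbb N\to\{0,1\}$ such that $f(j)$ is computable in time polynomial in $j$. We first choose a large integer $n$, and then a large odd prime $q$ and a small noise rate $\delta$.

### 3.1 Seals

A seal lets player 1 compare data submitted at two distant stages without learning the data.

An *atom* is an element of $\mathbb F_q^{56}$. Two fixed atoms represent the bits $0$ and $1$. A *key* is an atom, read as four univariate polynomials $\varphi,\psi,\varphi',\psi'$ of degree at most $13$. A *payload* is a coin $x\in\{-1,1\}$ and three atoms. Its $169$ field elements are the coefficients of a polynomial $P$ on the monomials $X^aY^b$, $1\le a,b\le13$. A key and a payload determine
$$U=P+\varphi(X)+\psi(Y),\qquad U'=xP+\varphi'(X)+\psi'(Y).$$

A *tail* displays $(u,U(u,\cdot),U'(u,\cdot))$ for a fresh uniform $u\in\mathbb F_q$. A *head* displays $(v,U(\cdot,v),U'(\cdot,v))$ for a fresh uniform $v$. A *seal* is a tail paired with a later head. The two displays determine the differences $D$ and $D'$ between the two ends' values of $U(u,v)$ and $U'(u,v)$. The seal is *flagged* if $D\ne0$.

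**Lemma 1.**

1. If the payloads differ, the seal is flagged with probability at least $1-26/q$, whatever the keys.
2. If the keys agree and both coins equal $x$, then $D'=xD$.
3. If both ends use one payload and one uniform key, the law of the displays does not depend on the payload.

A flagged seal with equal keys and coins thus reveals the coin. A key is smaller than a payload, so seals can carry the keys of other seals.

### 3.2 A hierarchy of rules

Set
$$m_j=2^{n+j},\qquad N_j=m_j^7,\qquad L_0=1,\qquad L_{j+1}=N_jL_j .$$
A *cycle* of $N_j$ moves of level $j$ represents one move of level $j+1$.

**Definition 2.** A level-$j$ *move* consists of a coin, a label, four work atoms and four sockets. The sockets *push* and *out* are tails, and *pop* and *in* are heads. Each socket holds a key and three atoms, and uses the coin of the move. The *label* holds a position in $\{0,\dots,N_j-1\}$ and four bits: a youth bit $y$, a payment $b$, a next payment $b^+$, and a display bit $d$.

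A label is *initial* if its position is $0$ and $(y,b,b^+)=(1,f(j),f(j+1))$. Consecutive labels are *compatible* if the position increases by one modulo $N_j$ and the following holds. Within a cycle, $y,b,b^+$ are unchanged. At position $0$, the bit $y$ is $0$ and $b$ equals the previous $b^+$.

**Memory.** A cycle has $m_j$ *slots*. A slot has $m_j^3$ *passes*, each of $m_j^3$ moves. A *run* is a slot without its first two and last two passes.

The memory has $m_j^3$ cells, each holding an *old* and a *new* atom. A pass visits every cell, in the order opposite to the previous pass. At each cell it pops the two atoms and pushes them again, as the first two atoms of the socket. The push of a cell and its pop in the next pass form a *memory seal*.

**Program.** The new atoms hold:

- the label bits and atoms of one level-$(j+1)$ move, called the *stored move*;
- the keys of the seals described below;
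- the gate values of a circuit that checks rule $j+1$, apart from (R1), on the old and new stored moves.

The gates are constants, NAND gates and equality tests. The first cell is unused. Each pass of a run carries at most one instruction, with at most four operands. Passes outside runs carry none. Every run performs all of the following instructions.

1. *Check.* Verify each gate. If $y=0$, require that the circuit accepts. If $y=1$, require that the stored label is initial. Require that $b^+$ equals the payment $b$ of the stored move.
2. *Display.* Require that $d$ equals each bit of the stored label in turn.
3. *Pair seals.* There is one seal for each run $\alpha$ of a cycle, each run $\alpha'$ of the next cycle, and each component of the stored move. Its three atoms are that component and two zeros. Run $\alpha$ emits the tail, taking the key and component from new atoms. Run $\alpha'$ emits the head, taking them from the old atoms of the same cells.
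4. *Sub-seals.* Each socket of the stored move is split into $3m_j^2$ ends, indexed lexicographically by $(\alpha,\alpha',i)$ with $i\le3$. The first uses the key of the socket. End $(\alpha,\alpha',i)$ carries the $i$th atom of the socket and the key of the next end, padded with zeros. It is emitted in run $\alpha$ if the socket is a tail, and in run $\alpha'$ if it is a head. When two sockets form a seal, their ends with equal indices form its *sub-seals*.

Tails are emitted through *out*, and heads through *in*.

**Definition 3.** Two consecutive level-$j$ moves obey *rule $j$* if the following hold.

- (R1) Their coins agree.
- (R2) Their labels are compatible.
- (R3) At the first move of a pass, the pop key is the previous push key. At other moves, the pop key is the third atom of the previous pop, and the third atom of the push is the previous push key.
- (R4) The pushed cell equals the popped cell. The exception is the first pass of a cycle, where the pushed old atom is the popped new atom and the pushed new atom is free.
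- (R5) Each work atom is loaded when the corresponding operand is pushed, and is otherwise unchanged. At the last move of the pass, the instruction holds for the work atoms.

Rule $j$ refers to rule $j+1$. A fixed point resolves this dependence.

**Lemma 2.** For all sufficiently large $n$, there is a family of rules satisfying Definition 3. Its programs do not depend on $q$.

### 3.3 The kernel

A state is a triple $(W^-,\xi,\sigma)$. Here $W^-$ is a level-$0$ move or the symbol $\mathsf{start}$, and $\xi,\sigma\in\{-1,1\}$. The initial state is $(\mathsf{start},1,1)$. Player 1 chooses a guess $g\in\{-1,1\}$. The reward is
$$r=g\,\xi+b(W^-),\qquad b(\mathsf{start})=0 .$$
The spaces $\mathcal Z^0$ and $\mathcal Z^2$ are singletons.

Player 2 chooses a level-$0$ move $W$, with coin $x$. It is *legal* if $(W^-,W)$ obeys rule $0$, or if $W^-=\mathsf{start}$ and its label is initial. The *nominal* next state is $(W,x,1)$. The nominal observation of player 1 consists of the label of $W$, the displays of its four sockets and, if $W$ is illegal, an *alarm* $(\xi,\sigma x)$.

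The base kernel $p_0$ resamples the next state uniformly with probability $\delta$. Independently, it resamples the observation uniformly with probability $\delta$. Let $p_{\min}>0$ be its smallest entry.

Player 2 also chooses a *trim*, which is a map $k:\mathcal S\times\{-1,1\}\to\mathcal S\times\mathcal Z^1$. The game $\mathcal M^*$ has kernel
$$p^*(\cdot\mid s,g,W,k)=(1-\eta)\,p_0(\cdot\mid s,W)+\eta\,\mathbf 1_{k(s,g)},\qquad \eta=\delta p_{\min}/4 .$$
We set $\zeta=\eta\,p_{\min}$. Trims let player 2 cancel any perturbation of size $\zeta$. They also let him distort the noise, and player 1 must tolerate this.

Let $e_0=t$, and let $e_{j+1}$ be the largest multiple of $L_{j+1}$ strictly below $e_j$. The *scheduled payment* is $b^*(t)=f(j)$, where $j$ is the first index with $e_{j+1}=0$. Since $e_j\ge t-2L_j$,
$$b^*(t)=f(j)\qquad\text{whenever }2L_j<t\le L_{j+1}.\tag{1}$$

**Proposition 1.** In every game within $\zeta$ of $\mathcal M^*$, player 2 has a policy that ensures $\mathbb E\,r_{t+1}\le b^*(t)+\delta+4\zeta$ for all $t\ge1$, against every policy of player 1.

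## 4 The Auditing Policy

Noise produces false alarms at a constant rate, so a single alarm means little. Player 1 instead traces a failure at a high level down to one genuine disclosure.

### 4.1 Tests

In a perturbed game, player 1's guesses affect her later observations. She therefore reserves some stages. For each $j$, she cuts the integers into intervals of length $L_{j+1}/m_j$. She declares each one *quiet at rank $j$*, independently, with probability $m_j^{-1/8}$. In every quiet interval she guesses with a fair coin.

A level-$j$ *block* is any interval of $L_j$ integers. A level-$(j+1)$ block is divided like a cycle into sub-blocks, passes, slots and runs. This division determines which sockets are paired. A run is *available* if its whole slot is quiet at rank $j$.

A *boundary test* concerns two adjacent blocks. Its outcome is either failure or a pair of labels, in which case it *passes*. A *seal test* concerns a tail socket of one block and a head socket of a later block. Its outcome is flagged or unflagged.

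Each level-$j$ test also has a *report*, which player 1 draws once. The report equals the outcome with probability $1-\lambda_j$, where $\lambda_j=N_j^{-2}$. Otherwise it is uniform on the possible outcomes.

**Level 0.** The boundary between stages $\tau-1$ and $\tau$ fails if stage $\tau$ shows an alarm. Otherwise it returns the two displayed labels. A seal test checks whether $D\ne0$. A seal with an end at a nonpositive stage is flagged.

**Level $j+1$.** A run *checks* if, according to the level-$j$ reports:

- both boundaries of each of its sub-blocks pass, with the positions given by the division;
- all memory seals inside the run are unflagged.

Such a run displays a label through its bits $d$.

A test of two blocks considers all pairs of available runs, one from each block. In a boundary test, a pair *votes* for its two displayed labels if both runs check, the second has $y=0$, and their pair seals are reported unflagged. The outcome is the pair of labels that receives the votes of at least $90\%$ of the pairs. If there is none, the test fails. In a seal test, a pair votes if both runs check and its three sub-seals are reported unflagged. The seal is unflagged if at least $90\%$ of the pairs vote. A test without pairs fails or is flagged.

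At every level, a boundary whose left block ends at or before stage $0$ fails by convention.

### 4.2 The decoder

Fix a stage $t\ge2$, and let $x_t$ be player 2's coin at that stage. The decoder reads outcomes, rather than reports, of the tests it *uses*.

It *holds* a block when it has linked that block to stage $t$. Each held block has a *witness*, which is a passing test of one of its two boundaries. The witness gives the block's label. A failing boundary is *innocent* if it lies between stages $0$ and $1$ and its right block is held with an initial label.

A *lead* is either a failing boundary, not innocent, with one held block, or a flagged seal with two held blocks.

The routine $\mathtt{Audit}$ takes one level-$(j+1)$ block, or two adjacent ones, and a held sub-block whose position agrees with the division. It uses level-$j$ tests.

1. Test the boundaries strictly inside the region, moving outwards from the held sub-block. Hold each sub-block reached. Return the first failing boundary.
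2. Test the memory seals between consecutive passes, excluding the first and last passes of the region. If any is flagged, return the flagged seal that is popped first.
3. If there are two blocks, test their pair seals and return any flagged one.
4. Otherwise return *clear*.

**Algorithm 1: $\mathtt{Decode}(t)$.**

1. If the boundary $(t-1,t)$ fails, return the second entry of its alarm. Otherwise hold stage $t$ and set $j=0$.
2. *Ascent.* The position of the held level-$j$ block locates its cycle. Let $B$ be the level-$(j+1)$ block before this cycle, and $A$ the block before $B$.
   - Test level-$j$ boundaries leftwards, up to and including the one between $A$ and $B$. Hold each block reached.
   - At the first failure, abstain if it is innocent. Otherwise take it as the lead.
   - If none fails, run $\mathtt{Audit}(A\cup B)$. If this returns clear, hold $B$ with witness $(A,B)$, increase $j$ and repeat. Otherwise take its result as the lead.
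3. *Descent.* While the lead has positive level, replace it as follows.
   - In each held block of the lead, recompute the witness's votes from outcomes instead of reports. Choose an available run that votes for the witness's outcome with more than half of its partners. Hold a sub-block of this run.
   - For a boundary lead, audit its two blocks together.
   - For a seal lead, audit each block separately. If both are clear, take the first flagged sub-seal.
4. For a level-$0$ boundary, return the entry of the alarm that belongs to the held stage. For a level-$0$ seal, return $D'/D$.

The decoder abstains if a step is impossible or the result is not a sign. It reads no observation after stage $t$.

The *auditing policy* plays $\mathtt{Decode}(t)$ at stage $t+1$. It plays a fair coin in the first two stages, in quiet intervals, and when the decoder abstains.

**Proposition 2.** Let $\varepsilon>0$. Take $n$ sufficiently large, and then $q$ sufficiently large and $\delta$ sufficiently small. In every game within $\zeta$ of $\mathcal M^*$, the auditing policy ensures $\mathbb E\,r_{t+1}\ge b^*(t)-\varepsilon$ for all $t\ge2$, against every policy of player 2.

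## 5 Values at Long Horizons

The two propositions determine the reward stage by stage.

**Theorem 1.** Let $\varepsilon>0$, and let $f:\mathbb N\to\{0,1\}$ be computable in time polynomial in its argument. There are a finite zs-POSG $\mathcal M^*$, a radius $\zeta>0$ and integers $L_j$ with $L_{j+1}/L_j\to\infty$ that have the following properties.

In $\mathcal M^*$, rewards lie in $[-1,2]$, player 1 has two actions, and player 2 observes nothing. Every game on the same spaces within $\zeta$ of $\mathcal M^*$ has a strictly positive kernel. Each such game admits policies $\pi^1,\pi^2$ for which
$$\inf_{\tilde\pi^2}\mathbb E_{\pi^1,\tilde\pi^2}\,r_t\ \ge\ f(j)-\varepsilon,\qquad \sup_{\tilde\pi^1}\mathbb E_{\tilde\pi^1,\pi^2}\,r_t\ \le\ f(j)+\varepsilon$$
whenever $3L_j<t\le L_{j+1}$.

Taking $f(j)=j\bmod2$ refutes generic convergence.

**Corollary 1.** For every $\varepsilon\in(0,1/2)$, there are finite spaces and a nonempty open set of zs-POSGs on them in which
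$$\liminf_T v_T/T\le\varepsilon,\qquad\limsup_T v_T/T\ge1-\varepsilon .$$
In each of these games, the normalised discounted values also fail to converge as the discount factor tends to $1$. Moreover, for every $T$, two reachable occupancy states have $T$-stage continuation values that differ by at least $(1-2\varepsilon)T$.

Under any fixed action sequence, the hidden state of these games forgets its origin geometrically. The occupancy state does not. Stability under perturbation also gives no computational advantage.

**Corollary 2.** Fix a rational $\varepsilon\in(0,1/2)$. The input is a zs-POSG with rational data and a strictly positive kernel, together with a rational $\zeta>0$. It is promised that either every game within $\zeta$ has $\limsup v_T/T\le\varepsilon$, or every game within $\zeta$ has $\liminf v_T/T\ge1-\varepsilon$. No algorithm decides which case holds.

## 6 Conclusion

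We constructed an open set of finite zs-POSGs without an asymptotic value. With symmetric information, a strictly positive kernel guarantees convergence. With private information, neither positivity nor a small random perturbation of the model does. General long-horizon guarantees for occupancy-state methods therefore need further assumptions.

The result has limitations. The spaces are very large and the radius $\zeta$ is very small, so it says nothing about the standard benchmarks. The proof uses the fact that player 2 receives no observations. It does not determine for which other sizes of the spaces generic convergence holds. It also does not concern the convergence of a solver at a fixed horizon.

### AI use statement

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## A Proofs

We may assume that the initial state and the rewards are exactly those of $\mathcal M^*$. Perturbing them changes each expected stage reward by at most $4\zeta$.

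### A.1 Seals and rules

*Proof of Lemma 1.* If the payloads differ, the difference of the two polynomials $U$ has a nonzero mixed monomial. Its total degree is at most $26$. The Schwartz–Zippel bound gives the first claim. If the keys and coins agree, the masks cancel, which gives the second.

For the third, fix $u$ and $v$. The linear map
$$(\varphi,\psi)\mapsto\big(\varphi(u)+\psi,\ \varphi+\psi(v)\big)$$
is onto the space of pairs $(h_1,h_2)$ of degree at most $13$ with $h_1(v)=h_2(u)$. Indeed, take $\psi=h_1$ and $\varphi=h_2-h_2(u)$. The pair $(P(u,\cdot),P(\cdot,v))$ lies in this space, so the displays of $U$ are uniform on it. The same argument applies independently to $U'$. ∎

*Proof of Lemma 2.* Conditions (R2)–(R5) depend only on the two labels and on the pattern of equalities among the atoms and the two constants. We construct a Turing machine $\mathcal T$ that decides them from these data and from $(n,j)$.

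Given the code of any machine, consider the tableau circuit that simulates $\lceil\sqrt{m_j}\,\rceil$ of its steps on inputs of level $j+1$. Add a fixed number of equality gates to compute the pattern. Any specified gate of this circuit is computable in time polynomial in $n+j$, without running the machine.

List the cells and instructions of Section 3.2 by nested loops, using this circuit. The instruction at a given position is then computable in polynomial time, and so are (R2)–(R5). Kleene's recursion theorem supplies a machine $\mathcal T$ that runs this procedure on its own code, still in polynomial time.

Since $m_j=2^{n+j}$, for large $n$ the machine halts within the simulated time at every level. The program uses $O(m_j^2(n+j))$ cells and instructions per run, so it fits. No step of the construction depends on $q$. ∎

### A.2 Proof of Proposition 1

**Cancelling the perturbation.** Write the kernel as $p^*+\Delta$, and fix a move $W$. Given a kernel $\nu(\cdot\mid s,g)$, draw the values $k(s,g)$ of the trim independently from $\nu$. Consider the continuous map
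$$\nu\longmapsto p_0(\cdot\mid s,W)-\eta^{-1}\,\mathbb E_{k\sim\nu}\,\Delta(\cdot\mid s,g,W,k).$$
Its values are kernels, because $\zeta/\eta=p_{\min}$ and the rows of $\Delta$ sum to zero. By Brouwer's theorem it has a fixed point. At a fixed point, the kernel averaged over trims is exactly $p_0$. Player 2 draws a fresh trim in this way at every stage.

**The honest moves.** Align all levels at stage $1$. Call a seal *native* if it is a memory seal or a pair seal. Treat idle sockets, and heads whose tails would precede stage $1$, as native seals with one end. Every level-$0$ seal descends through sub-seals from a unique native seal. This is because the *in* and *out* sockets of the first move of each level are idle.

Player 2 draws one uniform coin $x$, and an independent uniform key for each level-$0$ seal. The key of a higher seal is the key of its first sub-seal. Each level starts with an initial label. The memory popped in its first pass holds the keys of the one-ended pair seals. Each cycle stores the corresponding move of the next level and follows the program. All remaining free atoms and display bits are zero.

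The first move of a level visits the unused cell, so it does not depend on any higher move. Move number $i\ge1$, counted from $0$, depends only on keys and on the higher moves numbered at most $\lfloor i/N_j\rfloor<i$. Induction on $i$, for all levels at once, shows that the moves are well defined and obey the rules.

In a first cycle, the payment is $f(j)$. In any later cycle, it is the payment of the move stored in the previous cycle. Hence the level-$0$ payment at stage $t$ is $b^*(t)$. All labels are deterministic.

**Secrecy.** Order the native seals by increasing level. Within a level, put the memory seals first, in the order in which they are popped. Order the level-$0$ descendants of each native seal lexicographically.

Every payload depends only on $x$ and on keys that come later in this order. Indeed:

- A level-$j$ memory seal carries the next key to be popped. It also carries keys of pair seals or sub-seals, or data computed from level-$(j+1)$ moves.
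- A pair seal carries data of a level-$(j+1)$ move. Such data involve only keys of native level above $j$.
- A sub-seal carries an atom of its parent and the key of its next sibling.

Consider the finitely many level-$0$ seals with an end by stage $t$. The key of the first occurs in none of their payloads. By Lemma 1(3), its displays are independent of $x$ and of all the other keys. Remove it and repeat. Thus all displays are jointly independent of $x$.

A nominal state causes no alarm. Suppose that the state was resampled. Rule $0$ ties each atom of the previous move to at most one atom of the current move, in a way fixed by the label. The probability of an alarm therefore depends only on the label. The entries of the alarm are uniform.

Hence player 1's observations are independent of $x$, and $\mathbb E[g\xi]=0$ at every stage $t+1\ge2$. The state is nominal with probability at least $1-\delta$. The bound follows. ∎

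### A.3 The passive process and accurate tests

Player 2 observes nothing, so it suffices to fix a deterministic sequence of moves and trims. The kernel $p$ satisfies $|p-p_0|\le2\eta$ entrywise. Therefore
$$p=(1-\delta)\,p_0+\delta\,p',\qquad \tfrac12\,p_0\le p'\le\tfrac32\,p_0 .\tag{2}$$
Call a stage *exceptional* if it uses $p'$. Stages are exceptional independently, with probability $\delta$. Nonpositive stages are not exceptional.

The *passive process* is the play in which every guess is a fair coin. It is independent of the quiet intervals and of the coins used for reports. We couple it with the real play by using the same random variables at each stage, including the same guesses in quiet intervals. The two states agree after every non-exceptional stage. Once they agree, states and observations agree for as long as the stages remain quiet.

Unless stated otherwise, all tests below are evaluated in the passive process. A positive stage is *clean* if neither it nor its predecessor is exceptional, its state is nominal, and its observation is not resampled. Nonpositive stages count as clean.

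**Definition 4.** A level-$0$ test is *accurate* if both its stages are clean and it is not an unflagged seal with different payloads. A level-$(j+1)$ test is *accurate* if:

- (a) each block has at least $\sqrt{m_j}$ available runs;
- (b) the first pass of each available slot contains a non-exceptional stage;
- (c) at most $1\%$ of its pairs are *spoiled*, meaning that they involve a level-$j$ test that is inaccurate or whose report differs from its outcome.

**Lemma 3.** An accurate test has the same outcome in the real play. At level $0$, its observations also agree.

*Proof.* At level $0$, this follows from cleanliness and the coupling. At a higher level, the outcome depends only on player 1's coins and on observations in available slots after their first pass. These observations agree by (b). ∎

We next attach a *logical move* to each block. At level $0$, it is the move played, and it is arbitrary at nonpositive stages. At level $j+1$, the *claim* of a run consists of the logical coin of its first sub-block and the cells pushed by the logical moves of its first pass. Each component of the block's logical move, including the coin, is the plurality value claimed for the stored move by its available runs. Ties and undefined values are resolved arbitrarily.

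**Lemma 4.** Accurate tests satisfy the following at every level.

1. If a boundary test passes, it returns the logical labels of its blocks. These labels are compatible, and the logical coins agree.
2. If the boundaries $(A,B)$ and $(B,C)$ pass, the logical moves of $A$ and $B$ obey the rule.
3. If a seal is unflagged, its logical payloads agree.

*Proof.* The claims are immediate at level $0$. Assume them at level $j$.

Take a voting pair that is not spoiled. In each of its runs, all sub-blocks obey rule $j$ at the correct positions, and all memory seals have equal payloads. By (R1) and (R4), the coin and the memory are constant throughout the run. By (R5), all instructions hold for the run's claim.

For a boundary test, the two runs therefore claim the same coin and display their claimed labels. The old stored move of the second is the new stored move of the first. The two claimed moves obey rule $j+1$. For a seal test, the two claimed payloads agree.

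At least $89\%$ of the pairs are voting and unspoiled. If two distributions agree with probability at least $0.89$ under independent sampling, then one value has mass at least $0.89$ under both. This proves claims 1 and 3.

For claim 2, at least $89\%$ of the available runs of $A$ claim its logical move. Hence at least $78\%$ of those of $B$ claim a move that may legally follow it. The test $(B,C)$ shows that at least $89\%$ of the available runs of $B$ claim the logical move of $B$. These two sets of runs intersect. ∎

### A.4 Correctness of the decoder

**Lemma 5.** Suppose that every test used by $\mathtt{Decode}(t)$ is accurate. Then either it returns $x_t$, or it abstains and the payment of the move at stage $t$ is $b^*(t)$.

*Proof.* We maintain two invariants. Every held block has logical coin $x_t$. Every seal lead has equal logical keys. Crossing a passing boundary preserves the first invariant, by Lemma 4.

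*Audits.* Suppose that step 1 of $\mathtt{Audit}$ finds no failure. Then all sub-blocks are held and have the correct positions. Rule $j$ holds throughout the passes considered.

By (R3), the first memory seal popped in a pass has equal keys. If a memory seal is unflagged, its payloads agree, so the next one popped in that pass has equal keys. Thus the seal returned in step 2 has equal keys.

If step 2 returns nothing, all runs of a block have the same claim. In a region with two blocks, the old atoms of the second are the new atoms of the first. Every pair seal then has equal keys, which covers step 3.

If a two-block audit is clear, every pair votes for the same labels when outcomes replace reports. By Definition 4(c), an accurate test of the boundary between the two blocks then passes.

*Ascent.* A clear audit therefore provides a passing witness for $B$, whose logical coin is $x_t$. By (R2), the payment of the previously held block equals $b^+$ on the sub-blocks of $B$. By instruction 1, this is the logical payment of $B$. The payment of the held block is thus the same at every level of the ascent. The ascent ends, because boundaries at or before stage $0$ fail.

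The right block of an innocent boundary has position $0$. So this boundary starts either the cycle of the held block or the block $B$. In both cases all the divisions used so far are aligned at stage $1$, and the held block of each level $i\le j$ ends at $e_i$.

- In the first case, $e_{j+1}=0$ and the payment is $f(j)$.
- In the second, $e_{j+1}=L_{j+1}$ and the payment is the initial $b^+=f(j+1)$.

In both cases the payment is $b^*(t)$. An audit in the ascent cannot return an innocent boundary. The only candidate is its middle boundary, which has already passed.

*Descent.* The witness of a held block is accurate and passes. So at least $89\%$ of its pairs vote for its outcome when outcomes replace reports, and the required run exists. This run shares its coin with more than half of the available runs of the other block. Its coin is therefore $x_t$.

For a boundary lead, the audit cannot be clear, since the boundary would then pass. It cannot return an innocent boundary either. Such a boundary would be the middle one, reached from the right. The chosen run would then have $y=1$, and would display an initial label. The original lead would have been innocent.

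For a seal lead, an audit of one block has no interior boundary at position $0$, so any result other than clear is a lead. Suppose that both audits are clear. Then each block's memory holds its logical move, and the first sub-seal has equal keys. Some sub-seal is flagged, since otherwise Definition 4(c) would make the lead unflagged. Each unflagged sub-seal gives equal keys to the next. The first flagged one therefore has equal keys.

*Level 0.* A held stage is positive, because it has a passing boundary. A boundary lead between positive stages carries an alarm that shows both coins. This also covers step 1 of the decoder. A lead between stages $0$ and $1$ is not innocent, so the first label is not initial and the alarm shows its coin. A seal lead has equal keys and coins, and $D\neq0$. Lemma 1(2) gives $D'/D=x_t$. ∎

### A.5 The probability of inaccuracy

Let $\omega_\tau$ record the state and observation of stage $\tau$, whether the stage is exceptional, and whether its observation is resampled. At an exceptional stage, draw the last indicator from its conditional law under $p_0$, given the state and observation.

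We also attach player 1's independent coins to stages. The coin of a quiet interval is attached to its first stage. The coins of a report are attached to the last stage of the test.

**Lemma 6.** Let $J$ be a union of at most two intervals. Conditioning on the data outside $J$ increases the probability of an event determined by the data in $J$ by a factor of at most $C_0=3^8$.

*Proof.* Under $p_0$, with independent exceptional indicators, the variables $\omega_\tau$ are independent. By (2), the passive process has a density with respect to this law that is a product of factors in $[1/2,3/2]$. Each factor depends on two consecutive variables. At most four factors cross the boundary of $J$. Changing the outside data therefore changes the normalised conditional density by a factor of at most $3^8$. Player 1's coins are independent of these variables. ∎

**Lemma 7.** Let $\epsilon_0=8\delta+26/q$ and $\epsilon_{j+1}=2^{-\sqrt{m_j}/200}$. If $n$ is large and $\epsilon_0\le\lambda_0$, then every fixed level-$j$ test is inaccurate with probability at most $\epsilon_j$.

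*Proof.* A stage is unclean with probability at most $4\delta$. Lemma 1(1) gives the case $j=0$.

For large $n$, we have $\epsilon_j\le\lambda_j$ at every level. Write $m=m_j$, and consider a level-$(j+1)$ test.

A slot meets at most two intervals of rank $j$, so it is available with probability at least $m^{-1/4}$. Alternate slots are independent. By Chernoff's bound, (a) fails with probability at most $2\exp(-m^{3/4}/16)$. Condition (b) fails with probability at most $2m\delta^{m^3}$.

A pair involves at most $6m^6$ tests. It is therefore spoiled with probability at most $12m^6\lambda_j=12m^{-8}$. Because of the idle passes, this event depends only on data attached to its two slots.

Suppose that (a) holds and (c) fails. By König's theorem, there are $h=\lceil\sqrt m/100\rceil$ spoiled pairs with disjoint slots. By Lemma 6 and a union bound, this has probability at most
$$\big(m^2\cdot12\,C_0\,m^{-8}\big)^h\le2^{-\sqrt m/100}.$$
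For large $n$, the three bounds sum to at most $\epsilon_{j+1}$. ∎

The decoder selects its tests adaptively and could be attracted to noise. The randomised reports prevent this.

**Lemma 8.** There is an absolute constant $c$ such that $\mathtt{Decode}(t)$ uses an inaccurate level-$j$ test with probability at most $L_{j+1}^{\,c}\,\epsilon_j$.

*Proof.* The level-$j$ tests used in step 1 and in the ascent lie within distance $5L_{j+1}$ of $t$. There are $O(L_{j+1}^2)$ possible such tests. A union bound covers them.

Every other level-$j$ test is used to resolve a lead of level $j+1$. The ascent enters level $j+1$ at one of $O(L_{j+1})$ blocks. Fix such a block, and run the decoder from there until it obtains a lead of level $j+1$. Let $\Lambda$ be this lead, together with its witnesses.

This computation accesses lower-level data only through level-$j$ reports. Its divisions are nested, and are never revised. It therefore requests reports for at most two boundaries and four seals of each level-$j$ block.

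Fix a possible value $\ell$ of $\Lambda$. Let $\Theta$ be one of the $O(N_j)$ level-$j$ tests that may be used to resolve $\ell$. Let $Y$ consist of $\omega$, the quiet coins of ranks below $j$, and the report coins of levels below $j$. The accuracy of $\Theta$ depends only on $Y_J$, where $J$ is the set of stages within $2L_j$ of its two blocks.

Changing $Y_J$ changes at most a fixed number $c_1$ of the outcomes whose reports are requested. There are $N_j^{O(1)}$ possible outcomes, so each value of a report has probability at least $N_j^{-O(1)}$. The probability of any transcript of reports therefore changes by a factor of at most $K=N_j^{O(c_1)}$. Consequently,
$$\mathbb P(\Lambda=\ell\mid Y)\le K\,\mathbb P(\Lambda=\ell\mid Y_{J^c}).$$
By Lemmas 6 and 7,
$$\mathbb P(\Lambda=\ell,\ \Theta\text{ inaccurate})\le KC_0\,\epsilon_j\,\mathbb P(\Lambda=\ell).$$
Sum over $\Theta$, over $\ell$, and over the entry block. Since $N_j\le L_{j+1}$, the claim follows. ∎

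### A.6 Proofs of Proposition 2 and Theorem 1

*Proof of Proposition 2.* Let $E$ be the event that at least one of the following occurs:

- the passive decoder uses an inaccurate test;
- stage $t+1$ is quiet;
- the real state at stage $t+1$ is not nominal.

By Lemma 8,
$$\mathbb P(E)\le L_1^c\epsilon_0+\sum_{j\ge1}L_{j+1}^c\epsilon_j+\sum_{j\ge0}m_j^{-1/8}+2\delta .$$
We have $\log_2L_{j+1}\le7(j+1)(n+j)$. Both series therefore tend to $0$ as $n\to\infty$. Once $n$ is fixed, the other terms tend to $0$ with $\delta$ and $1/q$. The bound does not depend on $t$, on the perturbation or on player 2's actions. Choose the parameters so that $3\,\mathbb P(E)+4\zeta\le\varepsilon$.

Outside $E$, Lemma 3 shows that the real decoder follows the passive one. Lemma 5 leaves two cases. If it returns $x_t$, the reward is at least $1\ge b^*(t)$. If it abstains, the reward is $b^*(t)+g\xi$. Thus in all cases
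$$r_{t+1}\ge b^*(t)+g\xi\,\mathbf 1[\text{abstention}]-3\cdot\mathbf 1_E .$$
On abstention, $g$ is a fresh fair coin, so the middle term has mean zero. ∎

*Proof of Theorem 1.* Choose the parameters as in Proposition 2, with $\delta+4\zeta\le\varepsilon$. Positivity follows from (2). If $3L_j<t\le L_{j+1}$, then $b^*(t-1)=f(j)$ by (1). Propositions 1 and 2 give the two bounds. Finally, $L_{j+1}/L_j=N_j\to\infty$. ∎

*Proof of Corollary 1.* Take $f(j)=j\bmod2$, and the interior of the ball in Theorem 1. The stages up to $3L_j$ form a vanishing fraction of the first $L_{j+1}$ stages. Hence
$$\big|v_{L_{j+1}}/L_{j+1}-f(j)\big|\le\varepsilon+o(1).$$
For the discount factor $1-(L_jL_{j+1})^{-1/2}$, the normalised weight of $(3L_j,L_{j+1}]$ tends to $1$. The same estimate then holds for the discounted value.

For the last claim, fix $T$ and take $j$ with $3L_j+T\le L_{j+1}$. Consider the occupancy state reached by $(\pi^1,\pi^2)$ after $3L_j$ stages. Any continuation of one player's prefix is a policy of the original game. The other player's guarantee therefore still applies. The continuation value is within $\varepsilon T$ of $f(j)T$. Use one even and one odd $j$. ∎

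*Proof of Corollary 2.* Given a Turing machine, let $f(j)=1$ exactly when it halts within $j$ steps. The machine $\mathcal T$ and a polynomial bound on its running time are computable from its code. All the other requirements on $n$, $q$ and $\delta$ are effective. So a rational game $\mathcal M^*$ and its radius $\zeta$ are computable.

For all large $t$, the payment $b^*(t)$ is $1$ if the machine halts, and $0$ otherwise. By Propositions 1 and 2, the promise holds, and its two cases correspond to halting and non-halting. An algorithm separating them would decide the halting problem. ∎
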